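# On the analyticity of the Schur-Horn mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Rellich's theorem, an analytic curve of Hermitian matrices has analytic eigenvalues. We study the converse when the diagonal is also prescribed. We prove that analytic curves λ(t) and d(t) on an open interval are the eigenvalues and the diagonal of an analytic curve of real symmetric matrices if and only if d(t) = S(t)λ(t) for an analytic doubly stochastic matrix S(t). Majorization at every t implies this condition when the eigenvalues do not cross, but not in general. For a fixed diagonal, we determine all matrices through which every analytic curve of feasible spectra lifts analytically for small |t|. We also determine all diagonals for which such a local lift always exists. In every other case, there is a straight line of spectra along which the exponent 1/2 in the continuity theorem of Chen and Li cannot be improved.

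## 1. Introduction

The Schur-Horn theorem decides whether a symmetric matrix with given eigenvalues and diagonal entries exists. In perturbation theory, signal processing and constrained optimization, these data depend on a parameter, and one wants the matrix to follow them as regularly as possible. The forward direction is settled by Rellich's theorem [7, 11]: an analytic curve of Hermitian (real symmetric) matrices on an open interval has analytic eigenvalues and an analytic unitary (orthogonal) eigenvector matrix. This paper treats the inverse direction. Throughout, analytic means real analytic.

Let $\mathcal N=\{1,\dots,n\}$, and write $x[X]=\sum_{i\in X}x_i$ for $X\subset\mathcal N$.

**Definition 1.1 (Admissible pair, lift).** A pair $\lambda,d\in\mathbb R^n$ is *admissible* if it satisfies the majorization relations

$$d[\mathcal N]=\lambda[\mathcal N],\qquad d[X]\ge\min_{|Y|=|X|}\lambda[Y]\quad\text{for all }X\subset\mathcal N.\tag{1.1}$$

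A *lift* of a curve $(\lambda(t),d(t))$ is a curve of Hermitian matrices $A(t)$ with eigenvalues $\lambda(t)$ and diagonal $d(t)$. The entries of $\lambda$ need not be ordered.

For a single pair, the following are equivalent [6, 8, 12]:

- the pair is admissible;
- $d=S\lambda$ for a doubly stochastic matrix $S$;
- a Hermitian matrix, or a real symmetric matrix, has eigenvalues $\lambda$ and diagonal $d$.

We also use the equality case of Ky Fan's minimum principle: if equality holds in (1.1) for $X$, then the coordinates in $X$ span an invariant subspace of every such matrix.

Constructions for a single pair are given in [3, 5]. The dependence on the data has been studied more recently. Chen and Li [4] considered the Schur-Horn mapping, which sends a spectrum to the set of matrices having that spectrum and a fixed diagonal. They showed that an admissible perturbation of size $\varepsilon$ of the eigenvalues of a matrix $A$ is realized within distance $O(\varepsilon^{1/2})$ of $A$. For a fixed spectrum, Tam [14] lifted continuous semialgebraic paths of diagonals to continuous unitary paths with prescribed endpoints, and obtained smooth lifts for smooth paths of regular values. He also showed that the exponent $1/2$ can be sharp when the initial matrix is prescribed. Lifting curves of polynomials to curves of roots has a large literature; see [1, 10]. To our knowledge, the existence of analytic lifts for the Schur-Horn problem has not been studied.

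### 1.1. Contribution

There is a reason to expect that analytic admissible curves always have analytic lifts. For $n=2$, the off-diagonal entry satisfies $|A_{12}|^2=d_1d_2-\lambda_1\lambda_2$. An analytic function that is nonnegative on an open interval has an analytic square root, so the exponent $1/2$ disappears.

The expectation is false. The curve

$$d=(-1,-1,0,1,1),\qquad\lambda(t)=(-2-2t,\ t,\ t,\ 2t,\ 2-2t)\tag{1.2}$$

is admissible for $|t|<1/2$. At $t=0$, equality in (1.1) for $\{1,2\}$ and $\{1,2,3\}$ forces the third row of any lift to vanish. For $t>0$, let $w_j$ be the squared modulus of the third component of the $j$-th unit eigenvector. Then

$$0=\sum_jw_j\lambda_j\ge-(2+2t)w_1+t(1-w_1).$$

Hence the third row has squared norm at least $w_1(2+2t)^2\ge2t$. No lift is Hölder continuous with exponent above $1/2$, whichever initial matrix is chosen.

Thus the classical equivalences break for curves. Our main theorem shows that the doubly stochastic condition survives, so that the nonlinear lifting problem is equivalent to a linear one.

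**Theorem 1.2.** *Let $T$ be an open interval and let $\lambda,d:T\to\mathbb R^n$ be analytic. The following are equivalent.*

1. *The curve $(\lambda,d)$ has an analytic real symmetric lift on $T$.*
2. *It has an analytic Hermitian lift on $T$.*
3. *There is an analytic curve $S$ of doubly stochastic matrices on $T$ with $d=S\lambda$.*

*If $T$ is a circle, conditions 2 and 3 are still equivalent.*

**Corollary 1.3.** *Let $(\lambda,d)$ be analytic and admissible on an open interval $T$.*

1. *If $\lambda_1\le\dots\le\lambda_n$ on $T$, there is an analytic real symmetric lift on $T$.*
2. *If $n\le3$, or if no three of the numbers $\lambda_j(t_0)$ coincide, there is an analytic real symmetric lift near $t_0$.*

The first part covers every analytic path of diagonals for a fixed spectrum, including paths through critical values and along the boundary. Unlike [14], it does not prescribe endpoints. The second part fails for $n=4$ (Example 3.7).

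We next return to the setting of [4], where the diagonal is fixed and the initial matrix is given.

**Definition 1.4 (Schur-Horn analyticity).** A Hermitian matrix $A$ is *Schur-Horn analytic* if the following holds. Let $\lambda(t)$ be analytic near $0$, with $\lambda(0)$ the eigenvalues of $A$, and let $(\lambda(t),\operatorname{diag}A)$ be admissible for all small $|t|$. Then this curve has an analytic lift near $0$ with $A(0)=A$, which is real if $A$ is real.

After a permutation, $A$ is a direct sum of irreducible blocks $A_I$. Following [4], the *spectrum window* of a block is $[\lambda_{\min}(A_I),\lambda_{\max}(A_I)]$. It is a single point only for a $1\times1$ block, which we call *scalar*. Two distinct blocks *overlap* if

$$\lambda_{\min}(A_I)<\lambda_{\max}(A_J)\quad\text{and}\quad\lambda_{\min}(A_J)<\lambda_{\max}(A_I).$$

**Theorem 1.5.** *A real symmetric or Hermitian matrix $A$ is Schur-Horn analytic if and only if both of the following hold.*

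- **(W1)** *Overlapping blocks have the same eigenvalues, with proportional multiplicities.*
- **(W2)** *No scalar block lies at a point where the window of one nonscalar block ends and the window of another begins.*

*Otherwise there are $c>0$ and a line $\lambda(t)=\lambda(0)+th$ through the spectrum of $A$, admissible with $\operatorname{diag}A$ for all small $|t|$, such that every lift satisfies $\|A(t)-A\|_F\ge c|t|^{1/2}$ for small $|t|$.*

If the initial matrix is free, (1.2) is the model for every failure.

**Corollary 1.6.** *Fix $d\in\mathbb R^n$. Suppose that no entry of $d$ has at least two entries strictly below it and at least two strictly above it. Then every analytic admissible curve $(\lambda(t),d)$ has an analytic real symmetric lift near each parameter value. For every other $d$, there is a line of spectra, admissible for small $|t|$, such that each lift satisfies $\|A(t)-A(0)\|_F\ge c|t|^{1/2}$ for some $c>0$ and all small $|t|$.*

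We take from [4] the use of spectrum windows and the idea of moving trace between blocks by Givens rotations. Correcting the diagonal inside blocks by the implicit function theorem also appears in [14]. Our main new step is an induction over clusters of colliding eigenvalues, which keeps the construction valid on both sides of a crossing.

### 1.2. Applications

The spectral density of a multichannel signal is a Hermitian matrix $R(\omega)$ on the circle. A lossless filter $H(\omega)$ is unitary, and the power spectra of its outputs form the vector $\operatorname{diag}(HRH^*)$. Suppose that $R$ and its eigenvalues $\lambda$ are analytic on the circle. Then $R$ has an analytic unitary diagonalization there [2, Theorem 3.3]. By Theorem 1.2, the output spectra attainable by analytic lossless filters are exactly the vectors $S(\omega)\lambda(\omega)$ with $S$ analytic and doubly stochastic.

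In [4, Appendix C], descent points on the oblique manifold are built from an affine perturbation of the spectrum of a Gram matrix, separately for each $\varepsilon>0$. Corollary 3.6 shows that these Gram matrices can be taken from a single convergent power series in $\varepsilon^{1/2}$.

### 1.3. Organization

Section 2 develops convex combinations and Givens rotations with analytic coefficients. Section 3 proves the local form of Theorem 1.2 and a criterion for lifting through a given matrix. Section 4 treats fixed diagonals. Section 5 proves the global theorem, using a gluing argument given in Appendix A. Section 6 concludes.

## 2. Analytic Convex Combinations and Givens Rotations

Let $\mathcal R$ be the ring of germs of real-valued analytic functions at $t=0$. Inequalities between germs are required on both sides of $0$. We use three elementary facts:

- a nonnegative germ is a square;
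- a nonnegative germ that vanishes at $0$ is $O(t^2)$;
- a bounded quotient of germs belongs to $\mathcal R$.

An *analytic convex combination* has nonnegative coefficients in $\mathcal R$ that sum to $1$. Permutation matrices act by $(P_\pi x)_i=x_{\pi(i)}$, so that $(P_\pi x)[X]=x[\pi X]$.

Suppose that the entries of $\lambda\in\mathcal R^n$ are not all the same germ. Then $\lambda=\lambda_1\mathbf 1+t^e\tilde\lambda$, where the vector $\tilde\lambda(0)$ is nonconstant. If $(\lambda,d)$ is admissible, then $d=\lambda_1\mathbf 1+t^e\tilde d$ with $\tilde d$ bounded, hence analytic. The pair $(\tilde\lambda,\tilde d)$ is admissible, and $d=S\lambda$ implies $\tilde d=S\tilde\lambda$. A lift $\tilde A$ of the new pair gives the lift $\lambda_1\mathrm{Id}+t^e\tilde A$ of the old one. We call this reduction *rescaling*.

**Lemma 2.1.** *Let $K$ be the cone generated by fixed vectors $v_1,\dots,v_N\in\mathbb R^m$. Suppose that $x\in\mathcal R^m$ satisfies $x(t)\in K$ for all small $|t|$. Then $x=\sum_ks_kv_k$ with $0\le s_k\in\mathcal R$. If $x=O(t^2)$, one can take all $s_k=O(t^2)$.*

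*Proof.* The second assertion follows from the first, applied to $x/t^2$. For the first, we use induction on $m$ and assume $x\not\equiv0$.

Let $F$ be the face of $K$ containing $x(0)$ in its relative interior. If $F=\{0\}$, then $K$ is pointed. Write $x=t^ez$ with $z(0)\ne0$. The integer $e$ is even, since otherwise $\pm z(0)\in K$. Replacing $x$ by $z$, we may therefore assume $F\ne\{0\}$.

By induction in $\mathbb R^m/\operatorname{span}F$, there are germs $s_k\ge0$ such that

$$x'=x-\sum_{v_k\notin F}s_kv_k$$

takes values in $\operatorname{span}F$. Some linear functional vanishes on $F$ and is positive on every $v_k\notin F$. Applying it at $t=0$ gives $s_k(0)=0$, so $x'(0)=x(0)$. This vector is a combination of the $v_k\in F$ with strictly positive coefficients. These $v_k$ span $\operatorname{span}F$, so the coefficients extend to positive germs representing $x'$. ∎

Together with Birkhoff's theorem, this shows that every doubly stochastic $S\in\mathcal R^{n\times n}$ is an analytic convex combination $\sum_\pi s_\pi P_\pi$. We write $\Pi(\lambda)$ for the set of analytic convex combinations of the vectors $P_\pi\lambda$. Condition 3 of Theorem 1.2 holds near $0$ exactly when $d\in\Pi(\lambda)$.

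Lemma 2.1 needs fixed generators. For moving generators we have the following scalar statement.

**Lemma 2.2.** *Let $f_1,\dots,f_N\in\mathcal R$ satisfy $\max_kf_k(t)\ge0$ for all small $|t|$. Then some analytic convex combination of them is nonnegative. If also $\min_kf_k(t)\le0$ for all small $|t|$, then some analytic convex combination vanishes identically.*

*Proof.* We may assume that no $f_k$ vanishes identically. Each then has a pair of signs, one for each side of $0$. If $f$ and $g$ have opposite signs on both sides, then $\theta=f/(f-g)$ takes values in $[0,1]$. Hence $\theta$ is analytic, and $(1-\theta)f+\theta g=0$.

Under the first hypothesis, either the pair $++$ occurs, or both $+-$ and $-+$ occur. This proves the first claim. Under the second hypothesis as well, either $--$ occurs, or both $+-$ and $-+$ occur. So two opposite pairs occur. ∎

When the eigenvalues do not cross, a formula gives $S$ globally. The weights below are the Wachspress-Warren barycentric coordinates [16] of the permutohedron, adapted to degenerate curves.

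**Lemma 2.3.** *Let $(\lambda,d)$ be analytic and admissible on an open interval, with $\lambda_1\le\dots\le\lambda_n$. Then $d=S\lambda$ for an analytic doubly stochastic $S$ on that interval.*

*Proof.* Put $g_X=d[X]-(\lambda_1+\dots+\lambda_{|X|})\ge0$. For a permutation $\pi$, put $i_k=\pi^{-1}(k)$ and $X_k=\{i_1,\dots,i_k\}$. Summation by parts gives

$$d-P_\pi\lambda=\sum_{k=1}^{n-1}g_{X_k}(e_{i_k}-e_{i_{k+1}}).$$

Let $m_\pi$ be the number of $k<n$ with $g_{X_k}\equiv0$. If $m_\pi$ is maximal among all permutations, let $w_\pi$ be the product of $1/g_{X_k}$ over the remaining $k<n$. Otherwise put $w_\pi=0$.

Consider a nonzero term, indexed by $(\pi,k)$, of $\sum_\pi w_\pi(d-P_\pi\lambda)$. Exchanging $i_k$ and $i_{k+1}$ changes only the set $X_k$. By maximality of $m_\pi$, the new $g_{X_k}$ is not identically zero either. The two terms therefore cancel, and the whole sum is zero.

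The functions $s_\pi=w_\pi/\sum_\rho w_\rho$ are meromorphic and lie in $[0,1]$ off a discrete set, so they are analytic. Take $S=\sum_\pi s_\pi P_\pi$. ∎

The next lemma is an analytic counterpart of [4, Lemma 2.1].

**Lemma 2.4.** *Let $B$ be an analytic germ of Hermitian matrices, let $i\ne j$, and let $x\in\mathcal R$ satisfy $(x-B_{ii})(B_{jj}-x)\ge0$. There is an analytic real Givens rotation $G$ in the plane $(i,j)$ such that $B'=GBG^\top$ satisfies*

$$B'_{ii}=x,\qquad|B'_{ij}|^2=|B_{ij}|^2+(x-B_{ii})(B_{jj}-x).\tag{2.1}$$

*If $x(0)=B_{ii}(0)\ne B_{jj}(0)$, one can take $G(0)=\mathrm{Id}$.*

*Proof.* Put $\alpha=B_{ii}-x$, $\beta=B_{jj}-x$ and $b=\operatorname{Re}B_{ij}$. The cosine and sine of the rotation must solve

$$\alpha c^2+2bcs+\beta s^2=0.$$

If $\beta\equiv0$, take $(c,s)=(0,1)$. Otherwise, $\alpha\beta\le0$ gives $b^2-\alpha\beta=r^2$ with $r\in\mathcal R$, and $(\beta,r-b)$ is a solution. Divide it by the largest common power of $t$ and normalize.

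If $\alpha(0)=0\ne\beta(0)$, choose the sign of $r$ so that $r(0)=b(0)$. Then $s(0)=0$, and a change of sign gives $c(0)=1$. The second identity in (2.1) follows from the invariance of the trace and determinant of the $2\times2$ submatrix. ∎

## 3. Local Schur-Horn Lifting

In this section and the next, $A$ is a Hermitian matrix, and we identify its irreducible blocks with their index sets. Diagonalizing each block separately gives

$$A=Q_0\operatorname{diag}(a)Q_0^*,$$

where $Q_0$ is unitary, block diagonal, and real if $A$ is real. Thus $a_I$ lists the eigenvalues of $A_I$. Curves through the spectrum of $A$ are labeled so that $\lambda(0)=a$.

A *cluster* is a level set of $a$, and $\Gamma$ is the group of permutations preserving every cluster. A set $X$ is a *lower set* if $a_i\le a_j$ whenever $i\in X$ and $j\notin X$. The lower sets are exactly the minimizers of $a[X]$ among sets of a given size. A *cut* is a lower set that is a union of blocks.

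For a permutation $\pi$, define its *first-return map* $\hat\pi\in\Gamma$ by $\hat\pi(i)=\pi^k(i)$, where $k\ge1$ is the least integer for which $\pi^k(i)$ lies in the cluster of $i$. This is the permutation form of stochastic complementation [9].

**Lemma 3.1.** *Let $\lambda\in\mathcal R^n$ with $\lambda(0)=a$. For every permutation $\pi$ and every lower set $X$, we have $\lambda[\pi X]\ge\lambda[\hat\pi X]$.*

*Proof.* The set $\hat\pi X$ is a lower set. If $\pi X$ is not, the inequality is strict at $t=0$ and hence nearby.

Suppose that $\pi X$ is a lower set. Since it has the same size as $X$, there is a cluster $C$ such that both $X$ and $\pi X$ lie between $L$ and $L\cup C$, where $L$ is the union of the clusters below $C$. Take $i\in X\cap C$. Then $\pi(i)\in\pi X$. If $\pi(i)\notin C$, then $\pi(i)\in L\subset X$, so $\pi^2(i)\in\pi X$. Continuing in this way gives $\hat\pi(i)\in\pi X$. Also $\hat\pi L=L\subset\pi X$. Thus $\hat\pi X=\pi X$. ∎

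**Proposition 3.2.** *Let $\lambda,d\in\mathcal R^n$ with $\lambda(0)=a$ and $d(0)=\operatorname{diag}A$. Suppose that $y\in\mathcal R^n$ satisfies the following conditions.*

- **(a)** *For every cluster $C$, the pair $(\lambda_C,y_C)$ has an analytic real symmetric lift.*
- **(b)** *For every block $I$, we have $d[I]-y[I]=O(t^2)$.*
- **(c)** *For every cut $X$, we have $d[X]\ge y[X]$, with equality for $X=\mathcal N$.*

*Then $(\lambda,d)$ has an analytic lift through $A$, which is real if $A$ is real.*

*Proof. Step 1: decomposing the trace defects.* For distinct blocks, draw an arc $I\to J$ if $\min a_I<\max a_J$. Let $K$ be the cone generated by the vectors $e_I-e_J$ over all arcs.

A vector $u$ lies in the dual cone exactly when $u_I\ge u_J$ for every arc. Its superlevel sets are then cuts. So $u$ is a constant vector plus a nonnegative combination of indicators of cuts. By (c) and Farkas' lemma, the vector $z=(d[I]-y[I])_I$ lies in $K$ for all small $|t|$. By (b) and Lemma 2.1,

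$$z=\sum_{I\to J}f_{IJ}(e_I-e_J),\qquad f_{IJ}\ge0,\quad f_{IJ}(0)=0.$$

*Step 2: correcting the block traces.* Let $B$ be the direct sum of the lifts in (a). It has eigenvalues $\lambda$ and diagonal $y$, and $B(0)=\operatorname{diag}(a)$.

For each arc in turn, choose $i\in I$ and $j\in J$ with $a_i<a_j$. Apply Lemma 2.4 with $x=B_{ii}+f_{IJ}$ and $G(0)=\mathrm{Id}$. This moves the amount $f_{IJ}$ of trace from $J$ to $I$ and preserves $B(0)$. After all the rotations, $\tilde A=Q_0BQ_0^*$ has eigenvalues $\lambda$ and block traces $d[I]$, and $\tilde A(0)=A$.

*Step 3: correcting the diagonal.* For $x\in\mathbb R^n$, the commutator $Y_x=[\operatorname{diag}(x),A]$ is skew-Hermitian and block diagonal. A direct computation gives

$$\operatorname{diag}[Y_x,A]=\mathcal L_Ax,\qquad(\mathcal L_Ax)_i=2\sum_j|A_{ij}|^2(x_i-x_j).\tag{3.1}$$

The graph Laplacian $\mathcal L_A$ is invertible on the space $E$ of vectors with zero sum on every block. The map

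$$(t,x)\mapsto\operatorname{diag}\big(e^{Y_x}\tilde A(t)e^{-Y_x}\big)-d(t),\qquad x\in E,$$

takes values in $E$, vanishes at the origin, and has $x$-derivative $\mathcal L_A$ there. The analytic implicit function theorem gives a zero $x(t)$ with $x(0)=0$, and hence the lift. ∎

Condition (a) implies $y(0)=a$. For a cut $X$, the germ $d[X]-y[X]$ therefore vanishes at $0$. If it is nonnegative, it vanishes to second order. Thus (a) and (c) imply

$$d[X]-y[X]=O(t^2)\quad\text{for every cut }X.\tag{3.2}$$

**Lemma 3.3.** *Every admissible pair in $\mathbb R^n\times\mathbb R^n$ is realized by a real symmetric matrix with no overlapping blocks. For such a matrix, (b) follows from (a) and (c).*

*Proof.* Choose a real symmetric realization $A$ with the fewest blocks, and suppose that $I$ and $J$ overlap. Run Steps 2 and 3 above with constant data, starting from $B=\operatorname{diag}(a)$. Take $f_{IJ}=f_{JI}=t^2$ and all other transfers zero.

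By (2.1), the second rotation leaves a nonzero entry between $I$ and $J$ for small $t\ne0$. Conjugation by block diagonal matrices cannot make the $(I,J)$ submatrix vanish. The resulting matrix is close to $A$, so it also keeps all nonzero entries of $A$. It realizes the same pair with fewer blocks, a contradiction.

Now order the blocks by the midpoints of their windows. Since none overlap, every initial union of blocks is a cut. Each block is thus a difference of two nested cuts, and (3.2) gives (b). ∎

**Theorem 3.4.** *If $d\in\Pi(\lambda)$, then $(\lambda,d)$ has an analytic real symmetric lift near $0$.*

*Proof.* We use induction on $n$. If all $\lambda_j$ are the same germ, take $\lambda_1\mathrm{Id}$. Otherwise, after rescaling, every cluster has fewer than $n$ elements. Choose $A$ for the pair $(\lambda(0),d(0))$ by Lemma 3.3, and relabel $\lambda$ so that $\lambda(0)=a$. Write

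$$d=\sum_\pi s_\pi P_\pi\lambda\qquad\text{and put}\qquad y=\sum_\pi s_\pi P_{\hat\pi}\lambda.\tag{3.3}$$

Then $y_C\in\Pi(\lambda_C)$ for every cluster, so (a) holds by induction. Lemma 3.1 gives (c), and Lemma 3.3 gives (b). Proposition 3.2 completes the proof. ∎

We also obtain a linear criterion when the initial matrix is prescribed.

**Theorem 3.5.** *Let $\lambda,d\in\mathcal R^n$ with $\lambda(0)=a$ and $d(0)=\operatorname{diag}A$. There is an analytic lift through $A$ if and only if some $y$, with $y_C\in\Pi(\lambda_C)$ for every cluster $C$, satisfies (b) and (c). If $A$ is real, the lift can be taken real.*

*Proof.* Sufficiency follows from Theorem 3.4 and Proposition 3.2.

Conversely, given a lift, Rellich's theorem yields $Q_0^*A(t)Q_0=U\operatorname{diag}(\lambda)U^*$ with $U$ analytic and unitary. Write $S=(|U_{ij}|^2)=\sum_\pi s_\pi P_\pi$. The vectors $S\lambda$ and $d$ have the same block sums. Since $U(0)$ commutes with $\operatorname{diag}(a)$, we have $S_{ij}=O(t^2)$ whenever $a_i\ne a_j$. Hence $s_\pi=O(t^2)$ for $\pi\notin\Gamma$, while $\hat\pi=\pi$ for $\pi\in\Gamma$. The vector $y=\sum_\pi s_\pi P_{\hat\pi}\lambda$ therefore satisfies (b). It satisfies (c) by Lemma 3.1. ∎

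Along analytic curves, the estimate of [4] becomes a convergent expansion.

**Corollary 3.6.** *Let $\lambda,d\in\mathcal R^n$ be admissible for small $t\ge0$, and let $A$ realize $(\lambda(0),d(0))$. For small $t\ge0$, there is a lift through $A$ given by a convergent power series in $t^{1/2}$. It is real if $A$ is real.*

*Proof.* Substitute $t=\tau^2$. The new curve is admissible on both sides of $\tau=0$, and the differences $\lambda_i-\lambda_j$ do not change sign. By Lemma 2.3, $d\in\Pi(\lambda)$. Define $y$ by (3.3), so that (c) holds. Since $y=a+O(\tau^2)$ and $d=\operatorname{diag}A+O(\tau^2)$, condition (b) holds too. Apply Theorem 3.5. ∎

*Proof of Corollary 1.3, part 2.* Take $t_0=0$. If $n\le3$, either all $\lambda_j$ are the same germ, or rescaling reduces us to clusters of size at most two. Choose $A$ by Lemma 3.3. It suffices to construct $y$ with $y_C\in\Pi(\lambda_C)$ and $y[X]\le d[X]$ for all lower sets $X$. For a union of the first few clusters, this inequality is part of (1.1).

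For a cluster $C=\{i,j\}$, let $L$ be the union of the lower clusters. The two remaining inequalities read $\alpha\le y_i\le\beta$, where

$$\alpha=\lambda[L\cup C]-d[L\cup\{j\}],\qquad\beta=d[L\cup\{i\}]-\lambda[L].$$

By (1.1), we have $\min(\lambda_i,\lambda_j)\le\beta$ and $\max(\lambda_i,\lambda_j)\ge\alpha$. Also

$$\beta-\alpha=(d-\lambda)[L]+(d-\lambda)[L\cup C]\ge0.$$

Apply Lemma 2.2 to the four differences $\lambda_k-\alpha$ and $\lambda_k-\beta$, with $k\in C$. It gives a germ $y_i$ that is an analytic convex combination both of $\lambda_i,\lambda_j$ and of $\alpha,\beta$. Put $y_j=\lambda_i+\lambda_j-y_i$. ∎

**Example 3.7.** Let

$$\lambda=(-t,\ 0,\ t,\ 1),\qquad d=(-t+t^2,\ -t^2,\ t+t^2,\ 1-t^2).$$

For small $|t|$, the sorted partial sums of $d$ exceed those of $\lambda$ by $t^2,0,t^2,0$, so the curve is admissible. For $t>0$, every lift splits along $\{1,2\}$ and $\{3,4\}$, which gives $|A_{34}|^2=t^2-t^3-t^4$. For $t\le0$, it splits along $\{2,3\}$ and $\{1,4\}$, which gives $A_{34}=0$. No lift is differentiable at $0$.

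## 4. Schur-Horn Analyticity with Fixed Diagonal

In this section $d=\operatorname{diag}A$ is constant. We first describe the admissible perturbations, and then give a first-order obstruction to lifting.

**Lemma 4.1.** *Let $\lambda\in\mathbb R^n$ be sufficiently close to $a$, with the same sum. Then $(\lambda,d)$ is admissible if and only if $\min_{\sigma\in\Gamma}\lambda[\sigma X]\le d[X]$ for every cut $X$.*

*Proof.* If (1.1) is an equality for $X$ at $\lambda=a$, then $X$ is a union of blocks. Hence $a[X]=d[X]$ is minimal, and $X$ is a cut. All other inequalities are strict at $a$ and persist nearby. For a cut $X$ and $\lambda$ near $a$, the minimum in (1.1) is attained at a lower set of size $|X|$. These lower sets are exactly the sets $\sigma X$. ∎

**Lemma 4.2.** *Let $h\in\mathbb R^n$ and $\Delta=\operatorname{conv}\{P_\sigma h:\sigma\in\Gamma\}$. Suppose that no $\nu\in\Delta$ has zero sum on every block. Then there is $c>0$ such that, for small $|t|$, every Hermitian $B$ with eigenvalues $a+th$ and diagonal $d$ satisfies $\|B-A\|_F\ge c|t|^{1/2}$.*

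*Proof.* Put $\delta=\|B-A\|_F$ and write $Q_0^*BQ_0=U\operatorname{diag}(a+th)U^*$. The $(i,j)$ entry of $Q_0^*(B-A)Q_0U$ is $(a_j+th_j-a_i)U_{ij}$. Hence $|U_{ij}|=O(\delta)$ when $a_i\ne a_j$.

In a Birkhoff decomposition $(|U_{ij}|^2)=\sum_\pi s_\pi P_\pi$, the permutations outside $\Gamma$ thus have total weight $O(\delta^2)$. It follows that

$$\operatorname{diag}(Q_0^*BQ_0)=a+t\nu+O(\delta^2),\qquad\nu=\sum_\pi s_\pi P_{\hat\pi}h\in\Delta.$$

The left side has the same block sums as $a$. So $|t|\max_I|\nu[I]|=O(\delta^2)$. By compactness, $\max_I|\nu[I]|$ is bounded below by a positive constant on $\Delta$. ∎

*Proof of Theorem 1.5.* We begin with the structure of the cuts under (W1). Call a *group* either a scalar block or the union of all nonscalar blocks with a given window. Blocks in different groups do not overlap. Hence each group is a difference of two nested cuts. Also, each cut is a union of groups.

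Fix a cluster $C$, with value $\gamma$, and let $L$ be the union of the lower clusters. If $\gamma$ is interior to a window, no cut lies between $L$ and $L\cup C$. Otherwise write

$$C=C_-\cup Z\cup C_+.$$

Here $Z$ consists of the scalar blocks equal to $\gamma$, while $C_-$ and $C_+$ come from the nonscalar groups whose windows end and begin at $\gamma$, respectively. The cuts between $L$ and $L\cup C$ are exactly the sets

$$X_0\cup Y,\qquad X_0=L\cup C_-,\quad Y\subset Z.\tag{4.1}$$

Condition (W2) says that one of $C_-$, $Z$, $C_+$ is always empty.

*Sufficiency.* Assume (W1) and (W2), and let $\lambda(t)$ be an admissible analytic curve. We construct $y$ for Theorem 3.5, one cluster at a time.

For $X=L$ and $X=L\cup C$, any choice gives $y[X]=\lambda[X]\le d[X]$ by (1.1). By (W2), the sets $X_0$ and $X_0\cup Z$ include at most one set $X$ other than these two. If there is such a set, Lemmas 4.1 and 2.2 give $y_C\in\Pi(\lambda_C)$ with

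$$\lambda[L]+y[X\cap C]\le d[X].$$

In all other cases take $y_C=\lambda_C$.

Next, replace the entries of $y_C$ by their averages over the scalar blocks in $C$, and over $G\cap C$ for each nonscalar group $G$. This preserves $y_C\in\Pi(\lambda_C)$, and it does not change $y[X_0]$ or $y[X_0\cup Z]$. Both $d$ and $y$ are now constant on $Z$. So $(d-y)[X_0\cup Y]$ is affine in $|Y|$ and nonnegative at both extremes. This proves (c).

By (3.2), $d[G]-y[G]=O(t^2)$ for every group $G$. For a block $I\subset G$, condition (W1) gives $|I\cap C|=\frac{|I|}{|G|}|G\cap C|$ for every cluster $C$. Since $d[I]=a[I]$, we obtain

$$d[I]-y[I]=\frac{|I|}{|G|}\big(d[G]-y[G]\big)=O(t^2).$$

Thus (b) holds, and Theorem 3.5 gives the lift.

*Failure of (W1).* Let $I$ and $J$ be overlapping blocks that violate (W1). Cuts are closed under unions and intersections. Let $G$ be the smallest cut containing $I$, with the largest cut disjoint from $I$ removed. Then $G$ is a difference of nested cuts, and every cut contains $G$ or misses it. No cut separates overlapping blocks, so $I\cup J\subset G$.

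Choose a function $\varphi$ whose means over the spectra of $A_I$ and $A_J$ differ. Subtract a constant so that $\sum_{j\in G}\varphi(a_j)=0$. Put $h_j=\varphi(a_j)$ on $G$ and $h_j=0$ elsewhere. Then $h[X]=0$ for every cut, so $a+th$ is admissible for small $|t|$ by Lemma 4.1.

Suppose that $\nu\in\Delta$ has zero block sums. Then $\nu$ and $h$ have the same sum on every cut and on every cluster. A cut splits at most one cluster, so they have the same sum on the intersection of any cut with any cluster. For the cluster $C$ with value $\gamma$, this gives

$$\nu[G\cap C]=\varphi(\gamma)\,|G\cap C|.$$

Each $\nu_j$ with $j\in C$ lies between $0$ and $\varphi(\gamma)$. Hence $\nu=h$ on $G$. But $h[I]$ and $h[J]$ are not both zero. So no such $\nu$ exists, and Lemma 4.2 applies.

*Failure of (W2), with (W1) valid.* For some cluster, the numbers $p=|C_-|$, $m=|Z|$ and $q=|C_+|$ are all positive. Choose $j_-\notin C$ in the group containing $C_-$, and $j_+\notin C$ in the group containing $C_+$. Put $h=1$ on $C$, except for one entry equal to $1+m$. Put

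$$h_{j_-}=-(p+m),\qquad h_{j_+}=-(q+m),$$

and $h=0$ elsewhere. The entries of $h$ sum to zero.

Every cut contains the support of $h$, misses it, or has the form (4.1). In the last case, permutations of $C$ give $h[\sigma X]$ both of the values $|Y|-m\le0$ and $|Y|\ge0$. By Lemma 4.1, $a+th$ is admissible for both signs of small $t$. Every $\nu\in\Delta$ is at least $1$ on the scalar blocks in $Z$, so Lemma 4.2 applies. ∎

*Proof of Corollary 1.6.* Suppose that $d$ has no entry of the stated kind. Choose $A$ by Lemma 3.3, so that (W1) holds vacuously. The diagonal entries of a nonscalar irreducible block lie strictly inside its window, since otherwise a coordinate vector would be an eigenvector. A failure of (W2) would therefore produce an entry of the excluded kind. Theorem 1.5 gives the lift.

Conversely, shift $d$ so that such an entry is $0$. Let $G_-$, $Z$ and $G_+$ index the negative, zero and positive entries. The spectrum $(d[G_-],0,\dots,0,d[G_+])$ is admissible, since it is realized by a matrix $(-uu^\top)\oplus0\oplus vv^\top$.

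Equality holds in (1.1) for all sets $G_-\cup Y$ with $Y\subset Z$. Thus every realization has the form $A_-\oplus0\oplus A_+$, where $A_\pm$ have rank one and nonzero diagonal entries. These two matrices are irreducible, so every realization satisfies (W1) and violates (W2). The line of spectra constructed above depends only on $d$, with $p=|G_-|-1$, $m=|Z|$ and $q=|G_+|-1$. It therefore works for every choice of $A(0)$. ∎

## 5. Global Schur-Horn Lifting

Local lifts need not combine into a global one. Take $d=(-1,1,4,4)$ and

$$\lambda(t)=(2t-2,\ 2-2t,\ 3-8t,\ 5+8t),\qquad0<t<1.$$

This curve is admissible, so it has local analytic lifts by Corollary 1.6. For $t<1/6$, every lift splits along $\{1,2\}$ and $\{3,4\}$, and $|A_{12}|^2=(2-2t)^2-1$. For an analytic lift, this identity would persist past $t=1/2$, which is impossible.

We show that a global matrix $S$ either splits the whole problem or provides irreducible local lifts, and that irreducible local lifts can be glued. Put

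$$v_{ij}=P_{(ij)}\lambda-\lambda=(\lambda_j-\lambda_i)(e_i-e_j).$$

**Lemma 5.1.** *Let $\lambda_1,\dots,\lambda_n\in\mathcal R$ be distinct germs and let $\rho$ be an $n$-cycle. Then $P_\rho\lambda-\lambda=\sum_{i<j}w_{ij}v_{ij}$, where $0\le w_{ij}\in\mathcal R$ and the pairs with $w_{ij}\not\equiv0$ form a connected graph on $\mathcal N$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Rescaling does not affect the statement, so we assume that $a=\lambda(0)$ is nonconstant. The map $\hat\rho$ is a single cycle on each cluster. By induction, $P_{\hat\rho}\lambda-\lambda$ has a representation whose graph connects each cluster.

By Lemma 3.1, the vector $z=P_\rho\lambda-P_{\hat\rho}\lambda$ has nonnegative sums on lower sets, and its total sum is zero. Step 1 of Proposition 3.2, applied to $\operatorname{diag}(a)$, places $z(t)$ in the cone generated by the $e_i-e_j$ with $a_i<a_j$. Pairs in consecutive clusters already generate this cone. For such pairs $\lambda_j-\lambda_i$ is a positive unit of $\mathcal R$. So Lemma 2.1 writes $z$ as a nonnegative analytic combination of the corresponding $v_{ij}$.

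If $X$ is a nonempty proper union of the first few clusters, then $\rho X\ne X$, so $z[X]>0$ at $t=0$. Thus some edge joins each cluster to the next. ∎

**Lemma 5.2.** *Let $T$ be an open interval or a circle, let $n\ge2$, and assume condition 3 of Theorem 1.2. At least one of the following holds.*

1. *After relabeling $\lambda$, there is a nonempty proper $I\subset\mathcal N$ such that $(\lambda_I,d_I)$ and $(\lambda_{I^c},d_{I^c})$ both satisfy condition 3 on $T$.*
2. *Near every point of $T$ there is an analytic lift that is irreducible in a punctured neighborhood of that point.*

*Proof.* Fix a point, which we call $0$. Write $S=\sum_\pi s_\pi P_\pi$ near it, and relabel $\lambda$ so that $s_{\mathrm{id}}\not\equiv0$. For each $\pi$ with $s_\pi\not\equiv0$, choose $\rho_\pi$ with $P_{\rho_\pi}\lambda=P_\pi\lambda$ and with as many cycles as possible. The germs $\lambda_j$ are distinct along each cycle of $\rho_\pi$, since a transposition of two equal ones would split that cycle.

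Suppose first that all $\rho_\pi$ preserve a nonempty proper set $I$. For each distinct function $\ell$ among the $\lambda_j$, let $E_\ell=\{j:\lambda_j\equiv\ell\}$. Near $0$ we have

$$\sum_{i\in I}\sum_{j\in E_\ell}S_{ij}=|I\cap E_\ell|,$$

and by analyticity this holds on $T$. For $i\in I$ and $k\in I\cap E_\ell$, put

$$S'_{ik}=\frac1{|I\cap E_\ell|}\sum_{j\in E_\ell}S_{ij}.$$

Then $S'$ is analytic and doubly stochastic on $T$, and $d_I=S'\lambda_I$. The same argument applies to $I^c$, so alternative 1 holds.

Suppose now that there is no such $I$. Apply Lemma 5.1 to all cycles and sum with the weights $s_\pi$. This gives $d-\lambda=\sum w_{ij}v_{ij}$, where the sum runs over the edges of a connected graph on $\mathcal N$, with $w_{ij}\ge0$, $w_{ij}\not\equiv0$ and $v_{ij}\not\equiv0$.

We claim that, for some $N$,

$$d+z\in\Pi(\lambda)\quad\text{for all }z\in t^N\mathcal R^n\text{ with }z[\mathcal N]=0.\tag{5.1}$$

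Choose $\eta=t^{2M}$, with $M\ge1$ so large that $2\eta\sum w_{ij}\le s_{\mathrm{id}}$. If $N$ is large, solving along a spanning tree gives $z=\sum g_{ij}v_{ij}$ with $g_{ij}\in\mathcal R$ and $|g_{ij}|\le\eta w_{ij}$. Then

$$d+z=(1-\eta)d+\eta\lambda+\sum(\eta w_{ij}+g_{ij})(P_{(ij)}\lambda-\lambda).$$

On expanding $d$, the coefficient of $\lambda$ is at least $s_{\mathrm{id}}-2\eta\sum w_{ij}\ge0$. All other coefficients are nonnegative as well. This proves (5.1).

Put $d^{(n)}=d$. For $k=n-1,\dots,1$, define

$$d^{(k)}=d^{(k+1)}+\epsilon_k(e_k-e_{k+1}).$$

Here $\epsilon_k=t^{2N}(d^{(k+1)}_k-d^{(k+1)}_{k+1})$ if this germ is nonzero, and $\epsilon_k=t^{2N}$ otherwise. By (5.1) and Theorem 3.4, the pair $(\lambda,d^{(1)})$ has an analytic lift.

For small $t\ne0$, the number $d^{(k+1)}_k$ lies strictly between $d^{(k)}_k$ and $d^{(k)}_{k+1}$. Lemma 2.4 therefore takes a lift of $(\lambda,d^{(k)})$ to a lift of $(\lambda,d^{(k+1)})$ with nonzero $(k,k+1)$ entry. A rotation in this plane does not change the graph of nonzero entries once the vertices $k$ and $k+1$ are identified. So it merges the blocks containing these two indices and preserves all others. After $n-1$ steps, the lift is irreducible for small $t\ne0$.

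If the first case occurs at no point of $T$, we obtain alternative 2. ∎

**Lemma 5.3.** *Under alternative 2 of Lemma 5.2, there is an analytic Hermitian lift on $T$.*

The proof is given in Appendix A.

*Proof of Theorem 1.2.* Condition 1 trivially implies condition 2.

Under condition 2, the lift equals $U\operatorname{diag}(\lambda)U^*$ with $U$ analytic and unitary. This is Rellich's theorem on an interval, and [2, Theorem 3.3] on a circle. Then $S=(|U_{ij}|^2)$ gives condition 3.

Condition 3 implies condition 2 by induction on $n$. Under alternative 1 of Lemma 5.2 we take a direct sum, and under alternative 2 we use Lemma 5.3.

Finally, we show by induction on $n$ that condition 2 implies condition 1 on an interval. We use the classical bordering construction; compare [5]. Write the Hermitian lift as

$$\begin{pmatrix}B'&b\\b^*&d_n\end{pmatrix},\qquad B'=U\operatorname{diag}(\mu)U^*,$$

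with $U$ and $\mu$ analytic. By induction and Rellich's theorem, there is an analytic orthogonal $O$ such that $A'=O\operatorname{diag}(\mu)O^\top$ has the same diagonal as $B'$. Each nonnegative analytic function $|(U^*b)_k|^2$ has a real analytic square root $r_k$ on the interval. The matrix

$$\begin{pmatrix}A'&Or\\r^\top O^\top&d_n\end{pmatrix}$$

is analytic, real symmetric, and has diagonal $d$. For each $t$ it is unitarily similar to the given lift. ∎

Part 1 of Corollary 1.3 now follows from Lemma 2.3.

**Remark 5.4.** Theorem 1.2 fails for two parameters. Take $\lambda=(0,s,t)$ and $d=\frac12(s+t,t,s)$. They are related by the classical doubly stochastic matrix with zero diagonal and all other entries $1/2$. The linear part $sA_1+tA_2$ of an analytic lift would have the same eigenvalues and diagonal. Then $A_1$ and $A_2$ would be mutually orthogonal rank-one projections with diagonals $(\frac12,0,\frac12)$ and $(\frac12,\frac12,0)$. These diagonals force $\operatorname{tr}(A_1A_2)=1/4$, a contradiction.

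## 6. Conclusion

For analytic curves on an interval, the doubly stochastic form of the Schur-Horn theorem remains valid, while the majorization form can fail at eigenvalue crossings. With the diagonal fixed, the irreducible blocks and their spectra decide between two behaviors at a given matrix. Either every analytic admissible curve lifts analytically near that matrix, or the exponent $1/2$ is attained along a straight line. We have not determined the best regularity of lifts for an arbitrary curve that has no analytic lift, and we have not treated data of finite smoothness.

## Appendix A. Proof of Lemma 5.3

Put $\Lambda=\operatorname{diag}(\lambda)$. We first construct a continuous solution. We then approximate it by an analytic curve and remove the error, in the manner of Tougeron's implicit function theorem [15].

*Step 1: a continuous solution.* Let $\mathcal M_t$ be the set of unitary $U$ such that $U\Lambda(t)U^*$ is irreducible and has diagonal $d(t)$.

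We use the following theorem of Sjamaar and Lerman [13, Theorem 5.9]. For a Hamiltonian action of a compact group on a connected symplectic manifold with proper moment map, the reduced space has a unique open orbit-type piece, and this piece is connected and dense.

Apply it to the diagonal torus acting on the unitary orbit of $\Lambda(t)$, with moment map $B\mapsto\operatorname{diag}B-d(t)$. The irreducible matrices form an open set and are exactly those whose stabilizer consists of scalars. So they give the open piece whenever they occur in the fiber. The torus and the stabilizer of $\Lambda(t)$ are connected. Hence each nonempty $\mathcal M_t$ is connected.

By hypothesis, $\mathcal M_t$ is nonempty outside a closed discrete set $D\subset T$. Enlarge $D$, keeping it closed and discrete, so that every component of $T\setminus D$ is an interval with endpoints in $D$. Near each point of $D$, choose a lift as in alternative 2 and an analytic unitary matrix diagonalizing it.

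By (3.1), the map $U\mapsto\operatorname{diag}(U\Lambda U^*)-d$ is a submersion into $\mathbf 1^\perp$ at each point of $\mathcal M_t$. The sets $\mathcal M_t$ are therefore the fibers of a submersion onto $T\setminus D$, and they are path connected. A submersion has local sections through every point and is a product near any compact arc in a fiber. Thus two local sections defined near the same parameter can be spliced continuously. Finitely many splices on each component of $T\setminus D$ join the chosen germs.

We obtain a continuous unitary curve $V$ on $T$, analytic near $D$, such that $B=V\Lambda V^*$ is a lift and is irreducible off $D$.

*Step 2: an analytic approximation.* Regard the Laplacian $\mathcal L_B$ from (3.1) as an operator on $\mathbf 1^\perp$. It is invertible off $D$, and its inverse is meromorphic near $D$. Choose a real analytic function $h$ on $T$ that vanishes exactly on $D$, to orders so high that $h\mathcal L_B^{-1}$ extends continuously to $T$.

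For every positive continuous function $\epsilon$ on $T$, there is an analytic unitary curve $W$ with

$$\|W-V\|_F\le\epsilon h^2.$$

To see this, interpolate Taylor polynomials of $V$ on $D$ to obtain an analytic matrix $P$ for which $(V-P)/h^2$ is continuous. On an interval, $h$ and $P$ exist by the Weierstrass and Mittag-Leffler theorems. On a circle, trigonometric polynomials suffice. By Whitney's approximation theorem [17], $(V-P)/h^2$ can be approximated by an analytic matrix $E$ within any positive continuous error. Take $W$ to be the unitary polar factor of $P+h^2E$, which is the nearest unitary matrix.

*Step 3: removing the error.* Below, $\kappa$ denotes positive continuous functions on $T$ that do not depend on $\epsilon$. Put $\tilde B=W\Lambda W^*$. Then

$$\operatorname{diag}\tilde B-d=h^2g,\qquad\|g\|\le\kappa\epsilon,\qquad\|\mathcal L_{\tilde B}-\mathcal L_B\|\le\kappa\epsilon h^2,$$

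where $g$ is analytic, being a locally bounded quotient, and takes values in $\mathbf 1^\perp$. For sufficiently small $\epsilon$, the operator $M=h\mathcal L_{\tilde B}^{-1}$ satisfies $\|M\|\le2\|h\mathcal L_B^{-1}\|$ off $D$. So it extends analytically to $T$.

For $x\in\mathbf 1^\perp$, put $Y=h[\operatorname{diag}(x),\tilde B]$. The exponential series gives

$$\operatorname{diag}(e^Y\tilde Be^{-Y})-d=h^2g+h\mathcal L_{\tilde B}x+h^2R(t,x).$$

Here $R$ is analytic with values in $\mathbf 1^\perp$, and $R(t,0)=0$. Moreover, $\|\partial_xR\|\le\kappa\|x\|$ for $\|x\|\le1$. The right side vanishes if

$$x=-M\big(g+R(t,x)\big).\tag{A.1}$$

Choose a continuous radius $0<r(t)\le1$, independent of $\epsilon$, such that the right side of (A.1) has Lipschitz constant at most $1/2$ on the ball $\|x\|\le r(t)$. Then choose $\epsilon$ so small that $\|Mg\|<r/2$.

For each $t$, equation (A.1) has a unique solution in this ball, and the solution lies in its interior. By the analytic implicit function theorem and uniqueness, it is analytic in $t$. The curve $e^Y\tilde Be^{-Y}$ is the required lift. ∎
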